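# Independence Given a Hidden Variable under Local Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds one sample of a pair $(X,Y)\in[k]\times[k]$ and reports it through a $\rho$-locally private channel, $\rho\le1$. We ask how many users are needed to test whether $X$ and $Y$ are independent given an unobserved variable with $r$ values, or $\varepsilon$-far from every such model. For ordinary independence ($r=1$), public randomness is known to lower the answer from $k^3/(\varepsilon^2\rho^2)$ to $k^2/(\varepsilon^2\rho^2)$. We show that this saving is fragile. For $r=2$, the public-coin complexity is $\min\{k^2/\varepsilon^4,\,k^3/\varepsilon^2\}/\rho^2$ up to logarithmic factors. For every fixed $r\ge3$, it is within logarithmic factors of the private-coin complexity $k^3/(\varepsilon^2\rho^2)$ once $\varepsilon\lesssim1/\log^2k$. Interaction, which does not help for $r=1$, restores the rate $k^2/(\varepsilon^2\rho^2)$ for every fixed $r$, again up to logarithmic factors. All our protocols use one bit per user.

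## I. Introduction

Under local differential privacy (LDP), each user ("player") randomizes their own sample before a referee sees it. Acharya, Canonne, Freitag, Sun, and Tyagi [1] determined the cost of testing independence in this model. They showed that a shared random seed saves a factor of $k$ on the domain $[k]\times[k]$. The saving comes from hashing each coordinate separately to one bit, which preserves independence and leaves a detectable trace of any dependence. They also observed that interaction saves nothing further.

When two attributes are dependent, a classical next step is to ask whether a few hidden classes explain the dependence. This is the *latent class model*: the joint law is a mixture of $r$ product distributions. Hashing the coordinates separately preserves this model too, so one might expect the same picture for every fixed $r$.

> *Does the advantage of public coins for testing independence survive when independence holds only given a hidden variable?*

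It survives in a weakened form for two classes and essentially disappears for three. In both cases interaction recovers it.

### A. Results and techniques

Table I summarizes the results. For $r\ge2$, the only earlier upper bound we know of is $O(k^4/(\varepsilon^2\rho^2))$, obtained by learning the whole distribution.

**Table I.** Sample complexity for fixed $r$, large $k$, and $\varepsilon$ below a constant. The notation $\tilde\Theta$ hides powers of $\log k$. The entry marked † assumes $\varepsilon\le c_r/\log^2k$.

| | Private-coin | Public-coin | Interactive |
|---|---|---|---|
| $r=1$ (previous work) | $\Theta\big(\frac{k^3}{\varepsilon^2\rho^2}\big)$ | $\Theta\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ | $\Theta\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ |
| $r=2$ (this work) | $\Theta\big(\frac{k^3}{\varepsilon^2\rho^2}\big)$ | $\tilde\Theta\big(\min\big\{\frac{k^2}{\varepsilon^4\rho^2},\frac{k^3}{\varepsilon^2\rho^2}\big\}\big)$ | $\tilde\Theta\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ |
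| $r\ge3$ (this work) | $\Theta\big(\frac{k^3}{\varepsilon^2\rho^2}\big)$ | $\tilde\Theta\big(\frac{k^3}{\varepsilon^2\rho^2}\big)$ † | $\tilde\Theta\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ |

For $r=2$ and $\varepsilon\ge k^{-1/2+\delta}$, with $\delta>0$ fixed, the public-coin complexity is $\Theta(k^2/(\varepsilon^4\rho^2))$ with no logarithmic loss. For $r\ge3$ and constant $\varepsilon$, we place the public-coin exponent of $k$ between $3-O(\sqrt\varepsilon)$ and $3$, and we do not determine it exactly.

A mixture of $r$ products is a matrix of *nonnegative* rank at most $r$. Hashing detects *ordinary* rank with $O(k^2)$ players for every fixed $r$. The two notions agree for $r=2$. We prove a robust form of this fact that loses a square root, which explains the factor $\varepsilon^{-4}$.

For $r=3$ the notions differ, and our hard instances have ordinary rank three under both hypotheses. Their rows can be viewed as points of a square. The null puts all the points in a triangle, while the alternative pushes some of them slightly across one edge. We hide the direction of the push by random relabeling, and we hide its effect by matching moments. A variant shows that $\varepsilon^{-4}$ is necessary for $r=2$.

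The interactive protocol learns the whole distribution by a noisy Krylov iteration. LDP only allows test vectors bounded in $\ell_\infty$, whereas the singular vectors may be concentrated on a few symbols. We handle this by reweighting the alphabet in each round. A determinant potential gives an analysis that needs no spectral gap and no assumption on the mixture weights.

### B. Related prior work

LDP independence testing was studied in [12], [25] and settled in [1], using lower bounds from [3]. Interactive identity testing is treated in [2], [5], [8], two-sample testing in [21], and nonlinear functionals in [16]. Interaction is known to help for certain learning and selection problems [11], [20], [24], but for identity and independence testing it does no better than public coins. Without privacy, low-rank distributions are learned in [17], and rank is used to bound the number of latent classes in [19].

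Several of our ingredients have precedents. The equality of rank and nonnegative rank up to rank two, and the counterexample built from a square, appear in [10]; see [13] for the geometric viewpoint. Bilinear sketches are known to estimate the distance to low rank [6]. Moment matching has been used for testing positivity and membership in a convex set [9], [18], and our Chebyshev priors are of a standard kind [27].

The closest algorithmic work concerns low-rank bandits in dimension $d$. There, adaptivity improves $d^3$ to $d^2$ measurements [15], [22], in [15] through the noisy power method [14]. Those results use Euclidean constraints and losses. Our potential is in the spirit of the volume argument for barycentric spanners [7].

### C. Organization

Section II fixes the model. Section III gives the private-coin, public-coin, and interactive protocols. Section IV proves the lower bounds. Two auxiliary lemmas are proved in the Appendix.

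## II. The setup: local privacy and mixtures of products

### A. Notation

We identify a distribution on $[k]\times[k]$ with a matrix $P$. The norm $\|\cdot\|_1$ is entrywise, so $d_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $z_+=\max(z,0)$. Throughout, $k\ge2$, $1\le r\le k$, and $\varepsilon,\rho\in(0,1]$. Constants are absolute unless a dependence is indicated.

### B. Local differential privacy and protocols

A channel $W$ with countable output set is $\rho$-LDP if $W(y\mid x)\le e^\rho W(y\mid x')$ for all $x,x',y$. Each of $n$ players holds an independent sample from $P$ and sends one message through such a channel. We consider three kinds of protocols.

- In a *private-coin* protocol, the channels are fixed in advance. Private randomness is absorbed into them.
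- In a *public-coin* protocol, the channels depend on a seed that is independent of the data and known to everyone.
- In an *interactive* protocol, each channel may depend on the seed and on earlier messages.

All our protocols are built from one primitive. Let $\kappa=\frac{e^\rho-1}{e^\rho+1}\in[\rho/3,1/2]$. To answer a *query* $f\colon[k]^2\to[-1,1]$, a player sends a sign with conditional mean $\kappa f(X,Y)$. This channel is $\rho$-LDP.

**Fact 1.** *The average of $m$ such signs, divided by $\kappa$, equals $\langle f,P\rangle+\xi$. The error $\xi$ is centered and sub-Gaussian with variance proxy $1/(m\kappa^2)$, and it satisfies $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$.*

For the last claim, each centered sign has magnitude at most $3/2$ and variance at least $3/4$, so it satisfies the inequality. The inequality is preserved by linear combinations of independent centered variables.

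We also use the Paley–Zygmund inequality and Bonami's lemma [23, Ch. 9].

**Fact 2.** *If $\mathbb EZ^4\le B(\mathbb EZ^2)^2$, then $\Pr[Z^2\ge\mathbb EZ^2/2]\ge1/(4B)$. A polynomial of degree $d$ in independent uniform signs satisfies the hypothesis with $B=9^d$.*

### C. The inference task

A matrix has *nonnegative rank* at most $r$ if it is a sum of $r$ nonnegative matrices of rank at most one. Equivalently, its rows lie in a cone generated by $r$ nonnegative vectors. The distributions with this property are exactly the mixtures of $r$ product distributions, and we denote their set by $\mathcal M_r$.

A *$(k,r,\varepsilon)$-test* is a $\rho$-LDP protocol that accepts with probability at least $2/3$ if $P\in\mathcal M_r$, and rejects with probability at least $2/3$ if $d_{\rm TV}(P,\mathcal M_r)>\varepsilon$. We count players and do not restrict the referee's computation.

## III. Locally private mixture testing

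### A. Private-coin protocols

The private-coin test of [1] learns the two marginals and then tests closeness to their product. Marginals no longer determine the null distribution, so we learn in operator norm instead. The players use one-bit Hadamard Response [4].

**Theorem 1.** *There is a private-coin $(k,r,\varepsilon)$-test with $O\big(\frac{rk^3}{\varepsilon^2\rho^2}\big)$ players, each sending one bit.*

*Proof.* Pad all matrices with zeros to size $K\times K$, where $K\in[k,2k)$ is a power of two. Let $h_1,\dots,h_K$ be the columns of a Hadamard matrix. Split $n_0$ players evenly among the queries $h_ah_b^\top$.

This gives an estimate $\tilde P$ whose errors in the orthonormal basis $\{h_ah_b^\top/K\}$ are independent, centered, and sub-Gaussian with proxy $s^2=1/(n_0\kappa^2)$. The change of basis preserves the operator norm. The standard bound for matrices with independent sub-Gaussian entries [26, Thm. 4.4.5] therefore gives $\|\tilde P-P\|_{\rm op}\le Cs\sqrt K$ with probability at least $0.9$.

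Choose $n_0$ so that $s^2\le c\varepsilon^2/(rk^3)$ for a small constant $c$. Let $Q\in\mathcal M_r$ minimize $\|\tilde P-Q\|_{\rm op}$, and put $\Delta=\|P-Q\|_F$. If $P\in\mathcal M_r$, then $P-Q$ has rank at most $2r$, so on the event above
$$\Delta\le\sqrt{2r}\cdot2Cs\sqrt K\le\varepsilon/k.$$
If $P$ is $\varepsilon$-far from $\mathcal M_r$, then $\Delta\ge\|P-Q\|_1/k>2\varepsilon/k$.

Take two more independent copies $\tilde P',\tilde P''$ of the estimate. Given $Q$, the statistic $\langle\tilde P'-Q,\tilde P''-Q\rangle$ has mean $\Delta^2$ and variance at most $2s^2\Delta^2+K^2s^4$. By Chebyshev's inequality, the threshold $2\varepsilon^2/k^2$ separates the two cases with probability at least $0.9$. No query depends on $Q$, so the protocol is noninteractive. ∎

### B. Public-coin protocols

The product hash of [1] has the following analogue for higher rank, proved in the Appendix.

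**Lemma 1 (Rank hashing).** *Let $\tau$ be the Frobenius distance from $P$ to the real matrices of rank at most $r$. Let $S,T\in\{\pm1\}^{(r+1)\times k}$ be independent and uniform. If $\tau=0$, then $\sigma_{r+1}(SPT^\top)=0$. In general, for some $c_r>0$ depending only on $r$,*
$$\Pr[\sigma_{r+1}(SPT^\top)\ge c_r\tau]\ge c_r.$$

To use it, we must round a real matrix of rank two to a mixture of two products.

**Lemma 2 (Rounding).** *If $P$ is a distribution and $\|P-A\|_1\le\eta$ for a real matrix $A$ of rank at most two, then $d_{\rm TV}(P,\mathcal M_2)\le C\sqrt\eta$.*

*Proof.* We may assume that $\eta$ is below a small constant. Let $p,q$ be the marginals of $P$, and set
$$A'=A-\frac{(A\mathbf 1)(\mathbf 1^\top A)}{\mathbf 1^\top A\mathbf 1}.$$
The kernel of $A'$ contains both $\ker A$ and the vector $\mathbf 1\notin\ker A$. Hence $A'=ab^\top$ for some vectors $a,b$. The subtracted term is within $O(\eta)$ of $pq^\top$ in $\ell_1$, so
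$$\eta':=\|P-pq^\top-ab^\top\|_1=O(\eta).$$
Setting $a$ and $b$ to zero outside the supports of $p$ and $q$ does not increase $\eta'$. If then $ab^\top=0$, we are done.

Otherwise write $a_x=p_xu_x$ and $b_y=q_yv_y$, and regard $u,v$ as independent random variables under $p\otimes q$. Rescale them so that $\mathbb E|u|=\mathbb E|v|=\|ab^\top\|_1^{1/2}\le2$. Since $P\ge0$, we have $\mathbb E(-1-uv)_+\le\eta'$.

For every $\alpha>0$, the inequality $(-1-uv)_+\ge(u-\alpha)_+(-v-1/\alpha)_+$ holds pointwise. By independence,
$$\mathbb E(u-\alpha)_+\cdot\mathbb E(-v-1/\alpha)_+\le\eta'.$$
Both factors are continuous in $\alpha$. The first vanishes for large $\alpha$ and the second for small $\alpha$. So they are equal for some $\alpha$, and both are then at most $\sqrt{\eta'}$. The same argument for $(-u,-v)$ gives $\beta>0$ such that $\mathbb E(-u-\beta)_+$ and $\mathbb E(v-1/\beta)_+$ are at most $\sqrt{\eta'}$.

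Let $\bar u$ be $u$ clipped to $[-\beta,\alpha]$, and let $\bar v$ be $v$ clipped to $[-1/\alpha,1/\beta]$. Then
$$\mathbb E|uv-\bar u\bar v|\le\mathbb E|u-\bar u|\,\mathbb E|v|+\mathbb E|\bar u|\,\mathbb E|v-\bar v|\le8\sqrt{\eta'}.$$
Put $Q_{xy}=p_xq_y(1+\bar u_x\bar v_y)$. Its rows lie in the cone generated by the nonnegative vectors $(q_y(1+\alpha\bar v_y))_y$ and $(q_y(1-\beta\bar v_y))_y$. Moreover, $\|P-Q\|_1\le\eta'+8\sqrt{\eta'}$. Normalizing $Q$ to have total mass one at most doubles this distance. ∎

**Theorem 2.** *There is a public-coin $(k,2,\varepsilon)$-test with $O\big(\frac{k^2}{\varepsilon^4\rho^2}\big)$ players, each sending one bit.*

*Proof.* Under the null, $\tau=0$. Under the alternative, Lemma 2 and Cauchy–Schwarz give $\tau\ge\tau_0:=\varepsilon^2/(C^2k)$.

Use the seed to draw a large constant number of pairs $(S,T)$. Every entry of each $3\times3$ matrix $SPT^\top$ is a query. With $O(1/(\tau_0^2\rho^2))$ players, all these matrices are estimated within $c_2\tau_0/3$ in operator norm with probability at least $0.9$. Reject if some estimate has third singular value above $c_2\tau_0/2$. Correctness follows from Lemma 1, since singular values are $1$-Lipschitz in operator norm. ∎

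### C. Interactive protocols

With interaction, we can learn a low-rank distribution with nearly as few players as it takes to test independence. Put $K=2k$ and
$$A=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix}.$$
For $u,v\in[-1,1]^K$, the quantity $u^\top Av/2$ is the value of a query. This gives an approximate matrix–vector product.

**Lemma 3.** *Let $v\in[-1,1]^K$ and $\gamma,\beta\in(0,1)$. With $O\big(\frac{K^2\log(K/\beta)}{\gamma^2\rho^2}\big)$ players one obtains a vector $\mathsf{MV}(v)=Av+e$ such that $\|e\|_\infty\le\gamma/K$ with probability at least $1-\beta$. Every fixed linear functional $\xi$ of $e$ is centered and satisfies $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$.*

*Proof.* Pad to a power of two $K'<2K$. Estimate each Hadamard coefficient $h_a^\top Av$ with $m$ players, and invert the transform. Each coordinate of $e$ is sub-Gaussian with proxy $4/(K'm\kappa^2)$. The claims follow from a union bound and Fact 1. ∎

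We next choose weights under which the vectors found so far are flat.

**Lemma 4.** *For every subspace $\mathcal S\subseteq\mathbb R^K$ of dimension at most $N$, there is a probability vector $w$ with $w_x\ge1/(2K)$ and $|s_x|\le2Nw_x\|s\|_1$ for all $x$ and all $s\in\mathcal S$.*

*Proof.* If $\mathcal S=\{0\}$, take $w$ uniform. Otherwise, Auerbach's lemma gives a basis $b_1,\dots,b_{N'}$ of $\mathcal S$ with $\|b_i\|_1=1$, in which the coefficients of any $s\in\mathcal S$ have magnitude at most $\|s\|_1$. Take $w_x=\frac1{2K}+\frac1{2N'}\sum_i|b_{i,x}|$. ∎

Given $\mathcal S$ and this $w$, define $\Lambda=\operatorname{diag}(1/w_x)$ and the norms
$$\|a\|_w=\|\Lambda^{1/2}a\|_2,\qquad\|B\|_w=\|\Lambda^{1/2}B\Lambda^{1/2}\|_F$$
for vectors and matrices. Both dominate the $\ell_1$ norm, by Cauchy–Schwarz. Let $\Pi$ be the $w$-orthogonal projection onto $\mathcal S$, and let $G=\Lambda(I-\Pi)$. The matrix $G$ is symmetric and vanishes on $\mathcal S$.

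If $\|e\|_\infty\le\gamma/K$, Lemma 4 gives
$$\|e\|_w\le\sqrt2\,\gamma,\qquad\|Ge\|_\infty\le2\gamma+2N\|\Pi e\|_1\le5N\gamma.\tag{1}$$

---

**Algorithm 1: Locally Private Low-Rank Learning** (accuracy $\eta\in(0,1)$)

1. Set $T=\lceil C_1r\log K\rceil$ for a large constant $C_1$. Set $N=T+2r$, $\gamma=\eta/(35\sqrt rN^2)$, and $\beta=1/(300N)$. Each call to $\mathsf{MV}$ uses fresh players.
2. Draw $v_1,\dots,v_{2r}$ independently and uniformly from the Euclidean unit sphere. Set $y_i=\mathsf{MV}(v_i)$.
3. For $j=2r,\dots,N-1$:
   - Form $w,\Lambda,\Pi,G$ for the subspace $\mathcal S_j=\operatorname{span}(y_1,\dots,y_j)$.
   - Draw uniform signs $\zeta_1,\dots,\zeta_j$ and set $\hat y=\mathsf{MV}\big(\frac1N\sum_i\zeta_iv_i\big)$.
   - Set $v_{j+1}=G\hat y/\max\{10N\gamma,\|G\hat y\|_\infty\}$ and $y_{j+1}=\mathsf{MV}(v_{j+1})$.
4. Pick one of these $T$ rounds $j$ uniformly, and take its $w,\Lambda,\Pi$. For a $w$-orthonormal basis $(s_i)$ of $\mathcal S_j$, set $B=\sum_i2N\,\mathsf{MV}\big(\frac{\Lambda s_i}{2N}\big)s_i^\top$.
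5. Output $w$ and $\hat A=(I-\Pi)B+B^\top$.

---

Whatever $P$ is, every argument of $\mathsf{MV}$ lies in $[-1,1]^K$. In Step 4 this follows from Lemma 4 and $\|s_i\|_1\le\|s_i\|_w=1$.

**Theorem 3.** *Algorithm 1 uses $O(r\log k)$ rounds and $O\big(\frac{r^6k^2\log^6k}{\eta^2\rho^2}\big)$ players, each sending one bit. If $\operatorname{rank}P\le r$, then $\|A-\hat A\|_w\le\eta$ with probability at least $0.96$.*

*Proof.* There are at most $3N$ calls to $\mathsf{MV}$, which gives the stated cost. Let $\mathcal E$ be the event that every call has $\ell_\infty$ error at most $\gamma/K$. Then $\Pr[\mathcal E]\ge0.99$.

In a given round, define the residual $R=(I-\Pi)A(I-\Pi)^\top$. The matrix $O=\Lambda^{1/2}(I-\Pi)\Lambda^{-1/2}$ is a Euclidean orthogonal projection, and
$$\Lambda^{1/2}R\Lambda^{1/2}=O\Lambda^{1/2}A\Lambda^{1/2}O,\qquad G=\Lambda^{1/2}O\Lambda^{1/2}.$$
The first of these matrices is symmetric, has rank at most $2r$, and has the same nonzero eigenvalues as $AG$. Let $\theta$ be its eigenvalue of largest magnitude. Then $\|R\|_w\le\sqrt{2r}\,|\theta|$. Call the round *bad* if $|\theta|>20N^2\gamma$, and *good* otherwise. This is determined before the round begins.

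*A good round suffices.* We have $A\Pi^\top=\sum_i(A\Lambda s_i)s_i^\top$. On $\mathcal E$, orthonormality and (1) give $\|B-A\Pi^\top\|_w^2\le8N^3\gamma^2$. Also,
$$A-R=(I-\Pi)A\Pi^\top+(A\Pi^\top)^\top.$$
So if $\mathcal E$ holds and Step 4 picks a good round,
$$\|A-\hat A\|_w\le20\sqrt{2r}\,N^2\gamma+2\sqrt8\,N^{3/2}\gamma\le\eta.$$

*A potential.* Let $\mathcal A$ be the range of $A$, of dimension $d\le2r$. Let $\tilde v_i$ be the Euclidean projection of $v_i$ onto $\mathcal A$. View $\Gamma_j=\sum_{i\le j}\tilde v_i\tilde v_i^\top$ as an operator on $\mathcal A$. Its determinant is nondecreasing in $j$ and is at most $(NK)^d$.

The determinant of $\Gamma_d$ is the product, over $i\le d$, of the squared distance from $\tilde v_i$ to the span of its predecessors. This distance is at least $|\langle b,v_i\rangle|$ for a unit vector $b$ determined by the predecessors. For a uniform unit vector, $\Pr[|\langle b,v_i\rangle|\le x]\le x\sqrt K$. Taking $x=1/(100K^2)$ shows that $\det\Gamma_{2r}\ge(100K^2)^{-2d}$ with probability at least $0.99$. On that event, the determinant can double in at most
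$$J=2r\log_2(10^4NK^5)$$
rounds.

For nonzero $a\in\mathcal A$, the determinant lemma and Cauchy–Schwarz give
$$\frac{\det\Gamma_{j+1}}{\det\Gamma_j}=1+\tilde v_{j+1}^\top\Gamma_j^{-1}\tilde v_{j+1}\ge1+\frac{\langle a,v_{j+1}\rangle^2}{\sum_{i\le j}\langle a,v_i\rangle^2}.\tag{2}$$

*Bad rounds often double the potential.* In a bad round, choose $a\ne0$ with $AGa=\theta a$. Then $a\in\mathcal A$ and $a^\top GA=\theta a^\top$. Put $\nu^2=\sum_{i\le j}\langle a,v_i\rangle^2$. We have
$$Z:=\langle a,G\hat y\rangle=\frac\theta N\sum_{i\le j}\zeta_i\langle a,v_i\rangle+\xi,$$
where $\xi$ is as in Lemma 3, conditionally on the past and the signs.

By Fact 2, the sum has magnitude at least $\nu/\sqrt2$ with probability at least $1/36$. Given the signs, $\|Z\|_4\le|\mathbb EZ|+3^{1/4}\|\xi\|_2\le2\|Z\|_2$. Hence $|Z|\ge|\mathbb EZ|/\sqrt2$ with conditional probability at least $1/64$. Thus, given the past, with probability at least $1/2304$ we have
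$$|Z|\ge\frac{|\theta|\nu}{2N}\ge10N\gamma\nu.$$
Call the bad round *lucky* in this case.

On $\mathcal E$, the vector $\hat y$ is within $2\gamma/K$ in $\ell_\infty$ of $\frac1N\sum_i\zeta_iy_i\in\mathcal S_j$. By (1), $\|G\hat y\|_\infty\le10N\gamma$, so $v_{j+1}=G\hat y/(10N\gamma)$. A lucky round therefore has $|\langle a,v_{j+1}\rangle|\ge\nu$, and by (2) it doubles the determinant.

*Counting.* The probability of having at least $T/100$ bad rounds but at most $J$ lucky ones is at most
$$\Pr[\operatorname{Bin}(\lceil T/100\rceil,1/2304)\le J].$$
This is below $0.01$ for large $C_1$, because $J=O(r\log(C_1K))$. So with probability at least $0.97$, the event $\mathcal E$ holds and fewer than $T/100$ rounds are bad. Step 4 then picks a good round with probability at least $0.99$. ∎

The weighted norm in Theorem 3 is useful because a product hash can verify it.

**Theorem 4.** *There is an interactive $(k,r,\varepsilon)$-test with $O(r\log k)$ rounds and $O\big(\frac{r^6k^2\log^6k}{\varepsilon^2\rho^2}\big)$ players, each sending one bit.*

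*Proof.* Run Algorithm 1 with $\eta=\varepsilon/10$, and let $\Delta=\|A-\hat A\|_w$. For independent uniform sign vectors $\zeta,\zeta'$, put $u=\Lambda^{1/2}\zeta/\sqrt{2K}$ and $v=\Lambda^{1/2}\zeta'/\sqrt{2K}$. Both lie in $[-1,1]^K$.

The variable $Z=2Ku^\top(A-\hat A)v$ has $\mathbb EZ^2=\Delta^2$ and $\mathbb EZ^4\le81\Delta^4$. By Chebyshev's inequality, the root mean square of a large constant number of copies lies in $[\Delta/2,2\Delta]$ with probability at least $0.99$. With $O(K^2/(\varepsilon^2\rho^2))$ fresh players, all these copies are estimated within $\varepsilon/10$ with probability at least $0.99$.

Accept if two conditions hold: the estimated root mean square is at most $0.35\varepsilon$, and the upper right block $\hat P$ of $\hat A$ is within $\ell_1$ distance $\varepsilon$ of $\mathcal M_r$.

Under the null, both hold with probability at least $0.94$. Under the alternative, the second condition forces $\Delta\ge\|P-\hat P\|_1>\varepsilon$, and then the first fails with probability at least $0.98$. ∎

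## IV. Lower bounds

### A. Private-coin and interactive protocols

Adding a class cannot make the problem substantially easier.

**Lemma 5.** *For $\varepsilon<1/r$, a $(k+1,r+1,\varepsilon/8)$-test yields a $(k,r,\varepsilon)$-test of the same kind with the same number of players.*

*Proof.* Each player privately replaces their sample with a new symbol $(*,*)$ with probability $1/2$. This preserves LDP. The resulting law $P'$ lies in $\mathcal M_{r+1}$ whenever $P\in\mathcal M_r$.

Conversely, suppose that $\|P'-\sum_{j=0}^rQ_j\|_1=\eta\le\varepsilon/4$, where the $Q_j$ are nonnegative of rank at most one. One of them, say $Q_0$, has $Q_0(*,*)\ge1/(4(r+1))$. Since it has rank one,
$$Q_0([k]^2)=\frac{Q_0([k]\times\{*\})\;Q_0(\{*\}\times[k])}{Q_0(*,*)}\le4(r+1)\Big(\frac\eta2\Big)^2\le\eta.$$
So the restriction of $2\sum_{j\ge1}Q_j$ to $[k]^2$ is within $4\eta$ of $P$ in $\ell_1$. Normalizing it gives $d_{\rm TV}(P,\mathcal M_r)\le4\eta\le\varepsilon$. ∎

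For $r=1$ and small $\varepsilon$, private-coin tests need $\Omega(k^3/(\varepsilon^2\rho^2))$ players [1, Sec. IV-C]. Interactive tests need $\Omega(k^2/(\varepsilon^2\rho^2))$ players, by the reduction in that section applied to the hard instances of [2, Cor. 7]. Iterating Lemma 5 gives the following.

**Theorem 5.** *Fix $r$. For large $k$ and $\varepsilon\le c_r$, private-coin $(k,r,\varepsilon)$-tests need $\Omega_r\big(\frac{k^3}{\varepsilon^2\rho^2}\big)$ players, and interactive ones need $\Omega_r\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ players.*

### B. Public-coin protocols

We now come to the main lower bound.

**Theorem 6.** *Fix $r\ge2$, let $k$ be large, and let $L$ be an integer with $1\le L\le c_r/\sqrt\varepsilon$. The number of players in any public-coin $(k,r,\varepsilon)$-test is*
$$\Omega\left(\frac1{L^4\rho^2}\min\left\{\frac{k^{3-2/(L+1)}}{\varepsilon^2},\frac{k^2}{\varepsilon^4}\right\}\right)\ \text{ if }r=2,\qquad\Omega_r\left(\frac{k^{3-2/(L+1)}}{L^4\varepsilon^2\rho^2}\right)\ \text{ if }r\ge3.$$

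The claims of Section I-A follow from three choices of $L$.

- Taking $L=\lfloor\log k\rfloor$ matches Theorems 1 and 2 within a factor $O_r(\log^4k)$ whenever $\varepsilon\le c_r^2/\log^2k$.
- For $r=2$ and $\varepsilon\ge k^{-1/2+\delta}$, taking $L=\lceil1/\delta\rceil$ gives $\Omega_\delta(k^2/(\varepsilon^4\rho^2))$. If this $L$ is not admissible, then $\varepsilon=\Omega_\delta(1)$ and $L=1$ gives the same bound.
- For $r\ge3$, taking $L=\lfloor c_r/\sqrt\varepsilon\rfloor$ gives $\Omega_r(k^{3-O_r(\sqrt\varepsilon)}/\rho^2)$.

To prove the theorem, we build hard instances from a path of $4\times4$ distributions that leaves $\mathcal M_r$ at $z=0$.

**Definition.** An *$r$-template* is a family $M(z)=M_0+zD+z_+E$, $z\in[-1,1]$, of distributions on $[4]\times[4]$ such that:

1. $D\mathbf 1=E\mathbf 1=E^\top\mathbf 1=0$ and $\|E\|_1\le1/4$;
2. a single cone generated by $r$ nonnegative vectors contains the rows of $M(z)$ for all $z\le0$.

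We will draw $z$ from one of two priors, constructed in the Appendix.

**Lemma 6.** *Let $L\ge1$ be an integer and $t=1/L^2$. There are probability measures $\mu_0$ on $[-1,0]$ and $\mu_1$ on $[-1,0]\cup\{t\}$ whose first $L$ moments agree, with $\mu_1(\{t\})\ge2/5$.*

**Lemma 7 (Lifting).** *Let $M$ be an $r$-template and $t=1/L^2$. Suppose that $\|M(t)-Q\|_1>6\varepsilon$ for every matrix $Q$ of nonnegative rank at most $r$. Then for large $k$, every public-coin $(k,r,\varepsilon)$-test has*
$$n=\Omega\left(\frac1{\rho^2}\min\left\{\frac{k^{3-2/(L+1)}}{\|D\|_1^2},\ \frac{k^2}{t^2\|E\|_1^2}\right\}\right),$$
*where the second term is omitted if $E=0$.*

*Proof.* Let $m=\lfloor k/4\rfloor$. Identify $4m$ of the symbols with $[m]\times[4]$, and give the others probability zero. Draw independent uniform permutations $\omega_1,\dots,\omega_m,\pi_1,\dots,\pi_m$ of $[4]$. For $z\in[-1,1]^m$, define
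$$P_z\big((i,\omega_i(a)),(j,\pi_j(b))\big)=M(z_i)_{ab}/m^2.$$
We compare $z\sim\mu_0^{\otimes m}$ with $z\sim\mu_1^{\otimes m}$.

*Step 1: the priors are separated.* Under $\mu_0^{\otimes m}$, the second template condition gives $P_z\in\mathcal M_r$.

Under $\mu_1^{\otimes m}$, the set $I=\{i:z_i=t\}$ has size at least $m/3$ with probability at least $0.9$. Given a $k\times k$ matrix, undo the permutations, add up its $4\times4$ blocks indexed by $I\times[m]$, and multiply by $m/|I|$. This linear map sends $P_z$ to $M(t)$. It does not increase nonnegative rank, and it expands $\ell_1$ distances by a factor of at most $3$. Hence $d_{\rm TV}(P_z,\mathcal M_r)>\varepsilon$.

A test's acceptance probabilities under the two priors must therefore differ by at least $2/3-1/3-0.1>0.2$. We show that they cannot. Fix the seed, and with it the channels $W_1,\dots,W_n$. The permutations remain independent and uniform. This is where noninteractivity is used.

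*Step 2: linearization.* Split $P_z$ according to the three terms of the template:
$$P_z=\bar P_z+H_z,\qquad\bar P_z=P_0+\sum_iz_i\Delta_i.$$
Here $\Delta_i$ consists of the permuted copies of $D/m^2$ in block row $i$, and $H_z$ collects the terms involving $E$.

For a $\rho$-LDP channel $W$, let $\underline W(y)=\min_xW(y\mid x)$, where $x$ ranges over pairs. We can write
$$W(y\mid x)=\underline W(y)(1+\phi_y(x)),\qquad0\le\phi_y\le2\rho,\qquad\sum_y\underline W(y)\le1.$$
The matrix $\bar P_z$ has total mass one but may have negative entries. Their total magnitude is at most $\|H_z\|_1\le1/4$. So $W\bar P_z$, defined by linearity, is a probability distribution, and
$$W\bar P_z(y)=\underline W(y)\big(1+\langle\phi_y,\bar P_z\rangle\big)\ge\underline W(y)/2.\tag{3}$$

For a fixed $\phi$ with values in $[0,2\rho]$, we have $\langle\phi,H_z\rangle=m^{-2}\sum_{i,j}(z_i)_+U_{ij}$, where
$$U_{ij}=\sum_{a,b}E_{ab}\,\phi\big((i,\omega_i(a)),(j,\pi_j(b))\big).$$
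Since $E$ has zero row and column sums, $U_{ij}$ has mean zero over $\omega_i$ alone and over $\pi_j$ alone. The $U_{ij}$ are therefore uncorrelated. Also $|U_{ij}|\le2\rho\|E\|_1$, and $(z_i)_+\le t$ under either prior. Hence
$$\mathbb E\langle\phi,H_z\rangle^2\le4\rho^2t^2\|E\|_1^2/m^2.$$

Bounding KL divergence by $\chi^2$ divergence and using (3), we get
$$\mathrm{KL}(WP_z\,\|\,W\bar P_z)\le2\sum_y\underline W(y)\langle\phi_y,H_z\rangle^2.$$
Sum over the players, and apply Pinsker's and Jensen's inequalities. Replacing $P_z$ by $\bar P_z$ then changes the law of the transcript, in total variation, by at most
$$2\sqrt n\,\rho t\|E\|_1/m.\tag{4}$$
Under $\mu_0^{\otimes m}$ it changes nothing, since $H_z=0$.

*Step 3: switching one coordinate.* Fix the permutations, an index $i$, and all coordinates of $z$ other than $z_i$. Let $R_\ell$ be the distribution $W_\ell\bar P_z$ at $z_i=0$, and put $g_\ell(y)=W_\ell\Delta_i(y)/R_\ell(y)$. Under $\bigotimes_\ell R_\ell$, the variables $g_\ell$ are independent and centered. By (3),
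$$\sum_\ell\mathbb Eg_\ell^2\le J_i:=2\sum_{\ell,y}\underline W_\ell(y)\langle\phi_{\ell,y},\Delta_i\rangle^2.$$
The quantity $J_i$ depends on the permutations but not on $z$.

The likelihood ratio of the transcript is
$$\prod_\ell(1+z_ig_\ell)=\sum_dz_i^d\,e_d(g),$$
where $e_d$ is the $d$th elementary symmetric polynomial. The variables $e_d(g)$ are orthogonal, and $\mathbb Ee_d(g)^2\le J_i^d/d!$. The moments of $\mu_0$ and $\mu_1$ agree up to order $L$ and differ by at most $2$ afterwards. By Cauchy–Schwarz, switching the law of $z_i$ from $\mu_0$ to $\mu_1$ changes the transcript law by at most
$$\Big(\sum_{d>L}J_i^d/d!\Big)^{1/2}\tag{5}$$
in total variation.

*Step 4: averaging.* Given $\omega_i$, the variable $\langle\phi,\Delta_i\rangle$ is a sum of $m$ independent terms, one for each $\pi_j$. They are centered because $D\mathbf 1=0$, and each has magnitude at most $2\rho\|D\|_1/m^2$. The sum is thus sub-Gaussian with proxy $s^2=4\rho^2\|D\|_1^2/m^3$. In particular, its $2d$th moment is at most $2\,d!\,(2s^2)^d$.

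The weights in $J_i$ sum to at most $2n$, so Jensen's inequality gives
$$\mathbb EJ_i^d\le2\,d!\,\chi^d,\qquad\chi:=4ns^2=16n\rho^2\|D\|_1^2/m^3.$$
If $\chi\le1/2$, the expectation of (5) is at most $2\chi^{(L+1)/2}$.

Now switch the $m$ coordinates one at a time and add (4). The two transcript laws are within
$$2m\chi^{(L+1)/2}+2\sqrt n\,\rho t\|E\|_1/m$$
in total variation. If $n$ is below a small constant times the claimed bound, then $\chi\le m^{-2/(L+1)}/40$ and each term is at most $0.05$. This holds for every seed, which contradicts Step 1. ∎

It remains to find templates that leave $\mathcal M_r$ at a linear rate.

**Lemma 8 (Three classes).** *For every $\lambda\in(0,1]$ there is a $3$-template with $\|D\|_1\le\lambda$ and $E=0$ such that $\|M(t)-Q\|_1\ge c\lambda t$ for all $t\in(0,1]$ and all $Q$ of nonnegative rank at most three.*

*Proof.* With $s=(1+\lambda z)/2$, take
$$M(z)=\frac18\begin{pmatrix}0&1&0&1\\1&0&0&1\\0&1&1&0\\s&1-s&s&1-s\end{pmatrix}.$$
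The rows represent three corners of the unit square and the point $(s,s)$. Let $a_1,\dots,a_4$ be the rows of $8M(z)$. Then $a_4=(1-2s)a_1+sa_2+sa_3$, which is a nonnegative combination when $z\le0$. So $M$ is a $3$-template, with $\|D\|_1=\lambda/4$.

Now let $z=t$ and $\eta=\|8M(t)-UV\|_1$, where $U\in\mathbb R_{\ge0}^{4\times3}$ and the rows $v_1,v_2,v_3$ of $V$ are probability vectors. Every matrix of nonnegative rank at most three has such a factorization. We may assume that $\eta$ is below a small constant.

Let $U'$ consist of the first three rows of $U$. Since $a_1,a_2,a_3$ are linearly independent, $\sigma_3(U'V)$ is bounded below by a constant. As $\|V\|_{\rm op}\le\sqrt3$, it follows that $\|U'^{-1}\|_{\rm op}=O(1)$. The vector $h=(1,1,-1,-1)^\top$ is orthogonal to $a_1,a_2,a_3$, so
$$Vh=U'^{-1}(U'Vh)=O(\eta).$$

Each row of $U$ sums to $2+O(\eta)$. Hence for each $i\le3$ there is an index $j(i)$ with $U_{i,j(i)}\ge1/2$. By nonnegativity, $v_{j(i)}$ has mass at most $2\eta$ on the two coordinates where $a_i$ vanishes. On the other two coordinates, $h$ has opposite signs. Since $\langle v_{j(i)},h\rangle=O(\eta)$, we conclude that $v_{j(i)}=a_i/2+O(\eta)$. In particular $j(1),j(2),j(3)$ are distinct, so this describes all three rows of $V$.

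Finally, take $g=(1,0,0,-1)^\top$. We have $\langle a_i,g\rangle\le0$ for $i\le3$, so $(UVg)_4\le O(\eta)$. But $\langle a_4,g\rangle=\lambda t$. Hence $\lambda t=O(\eta)$. ∎

For two classes, the alternative cannot have rank two. We arrange for the rank violation to be quadratically smaller than the distance to $\mathcal M_2$.

**Lemma 9 (Two classes).** *For every $\lambda\in(0,1]$ there is a $2$-template with $\|D\|_1\le\lambda$ and $\|E\|_1\le\lambda^2$ such that $\|M(t)-Q\|_1\ge c\lambda t$ for all $t\in(0,1]$ and all nonnegative $Q$ of rank at most two.*

*Proof.* Put
$$p=\frac{(1,1,\lambda,\lambda)}{2+2\lambda},\qquad u=(1,-1,1+z,-1-z),\qquad v=(\tfrac12,-\tfrac12,1,-1).$$
Define $M(z)_{ab}=p_ap_b(1+\operatorname{clip}(u_av_b))$, with clipping to $[-1,1]$. This is a distribution, because the clipped products cancel in pairs.

Clipping occurs only for $z>0$ and only on the block $\{3,4\}^2$. Thus $D_{ab}=p_ap_bu'_av_b$ with $u'=(0,0,1,-1)$. The matrix $E$ equals $-D$ on that block and is zero elsewhere. The required row and column sums vanish, $\|D\|_1\le\lambda$, and $\|E\|_1=\lambda^2/(1+\lambda)^2\le1/4$. For $z\le0$, every row lies in the cone generated by the two nonnegative vectors $(p_b(1\pm v_b))_b$. So $M$ is a $2$-template.

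Let $z=t$, and let $A_{ab}=p_ap_b(1+u_av_b)$ be the unclipped matrix. It has rank two and agrees with $M(t)$ outside $\{3,4\}^2$. Its $(3,4)$ entry is $-p_3^2t\le-\lambda^2t/16$.

Write $S=\{1,2\}$. Any matrix $Q$ of rank two with $Q_{S,S}$ invertible satisfies
$$Q_{34}=Q_{3,S}\,Q_{S,S}^{-1}\,Q_{S,4}.$$
For $A$, the middle factor is $O(1)$ and the outer factors are $O(\lambda)$.

Let $Q\ge0$ have rank at most two, and put $\eta=\|M(t)-Q\|_1$. We may assume that $\eta\le c'\lambda$ for a small constant $c'$. Then $Q_{S,S}$ is invertible, and each of the three factors for $Q$ is within $O(\eta)$ of the corresponding factor for $A$. Hence $|Q_{34}-A_{34}|=O(\lambda\eta)$. Since $Q_{34}\ge0$, we get $\lambda^2t=O(\lambda\eta)$. ∎

*Proof of Theorem 6.* Set $t=1/L^2$ and $\lambda=7\varepsilon L^2/c$, where $c$ is the smaller of the constants in Lemmas 8 and 9. The assumption on $L$ ensures that $\lambda\le1$. Both templates then satisfy the hypothesis of Lemma 7.

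Substituting $\|D\|_1\le\lambda$ and $E=0$ gives the bound for $r=3$. For $r=2$, we also substitute $t^2\|E\|_1^2\le t^2\lambda^4=O(\varepsilon^4L^4)$. The case $r>3$ follows from the case $r=3$ by Lemma 5. ∎

## Appendix

### Proof of Lemma 1

The case $\tau=0$ is immediate, so let $\tau>0$. For a matrix $B$, let $m_j(B)$ be the sum of the squares of its $j\times j$ minors. This equals the $j$th elementary symmetric polynomial of its squared singular values. Writing $\sigma_i=\sigma_i(P)$, we have $\tau^2=\sum_{i>r}\sigma_i^2$, and so
$$(r+1)\,m_{r+1}(P)=\sum_{|I|=r}\Big(\prod_{i\in I}\sigma_i^2\Big)\sum_{i\notin I}\sigma_i^2\ge\tau^2m_r(P).$$

Put $B=SPT^\top$. On any fixed set of $j$ rows, the $j\times j$ minors of $S$ are orthogonal random variables with second moment $j!$. The same holds for $T$. The Cauchy–Binet formula gives
$$\mathbb E\,m_j(B)=\binom{r+1}{j}^2(j!)^2\,m_j(P).$$
For both $j=r$ and $j=r+1$, the coefficient equals $b:=((r+1)!)^2$.

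The determinant of $B$ is a polynomial of degree $2(r+1)$ in the signs. By Fact 2, $\det(B)^2\ge b\,m_{r+1}(P)/2$ with probability at least $q:=9^{-2(r+1)}/4$. By Markov's inequality, $m_r(B)\le2b\,m_r(P)/q$ except with probability $q/2$. So with probability at least $q/2$,
$$\sigma_{r+1}(B)^2\ge\frac{\det(B)^2}{m_r(B)}\ge\frac{q\,\tau^2}{4(r+1)}.\qquad∎$$

### Proof of Lemma 6

Let $x_j=(\cos(j\pi/L)-1)/2\in[-1,0]$ for $0\le j\le L$. Let $\ell_j$ be the value at $t$ of the $j$th Lagrange basis polynomial for these nodes. Then $f(t)=\sum_j\ell_jf(x_j)$ for every polynomial $f$ of degree at most $L$. In particular, $\sum_j\ell_j=1$.

The sign of $\ell_j$ is $(-1)^j=T_L(1+2x_j)$, where $T_L$ is the Chebyshev polynomial. Since $1+2t\le\cosh(2\sqrt t)$,
$$\sum_j|\ell_j|=T_L(1+2t)\le\cosh(2L\sqrt t)=\cosh2<4.$$
Therefore $Z:=\sum_j(\ell_j)_+<5/2$. The measures
$$\mu_0=\frac1Z\sum_j(\ell_j)_+\,\delta_{x_j},\qquad\mu_1=\frac1Z\Big(\delta_t+\sum_j(-\ell_j)_+\,\delta_{x_j}\Big)$$
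have total mass one, agree on all polynomials of degree at most $L$, and satisfy $\mu_1(\{t\})>2/5$. ∎
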